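# Recovering the Optimal Mask: A Case Study on Deep Networks with Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting by pruning searches a base model for the sub-network that solves a downstream task. Its original guarantee assumes a convex loss, which deep networks do not have. We show that, in a planted model, the mask of a deep network can be found exactly and efficiently.

The base network is fully connected, has width $d$ and any fixed depth, and its weights have independent random signs. Noisy labels come from an unknown sub-network with an unknown linear head. The mask is arbitrary, provided that it is independent of the signs and leaves every neuron with normalised, well-spread weights. Inputs have independent sub-Gaussian coordinates, and the activation is, for example, a standardised GELU, SiLU or tanh.

We prove that thresholding one surrogate gradient separates all pruned connections from all surviving connections of magnitude at least $\varepsilon/\sqrt d$, for any $\varepsilon\in[d^{-0.49},1]$. The algorithm uses $O(d^2\log d/\varepsilon^2)$ examples and a constant number of forward and backward passes per example. For logistic labels, this sample size is optimal up to a constant factor.

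## 1 Introduction

A pre-trained network can be adapted to a new task by deleting connections. This works in vision (Mallya et al., 2018), for BERT (Gao et al., 2021) and for recent language models (Lu et al., 2026). Given base weights $w$, the population version of the problem is

$$
m^*\in\arg\min_{m\in\{0,1\}^N}\ \min_{\text{head}}\ \mathbb E\,\ell\big(f(x;\,w\odot m,\text{head}),\,y\big). \tag{1}
$$

Gao et al. (2021) seek an efficient algorithm for (1) with a proof of optimality. Their analysis bounds a relaxed objective and assumes that the loss is convex in the relaxed mask. This leaves a basic question open. *If a task really is solved by a sub-network of a known deep model, can that sub-network be found from ordinary noisy examples?*

In a dense network of width $d$, one connection changes the output by about $1/d$. Meanwhile, removing half of the connections changes a typical activation by a constant. The target is therefore not a small perturbation of the base model, and each mask bit must be detected while all the others are unknown.

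We answer the question positively when the base weights have random signs. Table 1 compares the result with other approaches to learning a network.

| | Deep | Passive | Identifies | NoBase |
|---|:-:|:-:|:-:|:-:|
| Moment methods | | ✓ | ✓ | ✓ |
| Extraction by queries | ✓ | | ✓ | ✓ |
| Polynomial regression | ✓ | ✓ | | ✓ |
| This work | ✓ | ✓ | ✓ | |

*Table 1: Whether an approach handles any fixed depth (Deep), uses only random examples (Passive), identifies individual connections (Identifies) and works without a base model (NoBase). Each approach has its own assumptions; see §2.*

**Contributions.** Firstly, we give a polynomial-time algorithm that recovers a planted mask at any fixed depth (§3). It needs independent input coordinates, a smooth centred activation with a parity property, and a dense, normalised sub-network chosen independently of the signs. When the surviving weights are not small, $O(N\log N)$ noisy examples give all $N$ mask bits exactly. With logistic labels and loss, the result is a global minimiser of (1).

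Secondly, we prove a matching lower bound (§4). For fixed depth and density, unlimited computation saves at most a constant factor in the worst-case sample size.

Finally, the proof gives a *path formula*. For each path from a neuron to the output, we build a feature from the base signs. Its correlation with the label is, to leading order, a positive multiple of the product of the unknown weights on that path. All hidden layers can therefore be read at once, and estimation errors do not pass from one layer to the next.

Random signs are a modelling assumption. We make no claim about BERT itself, or about the particular update rule of Gao et al.

## 2 Related Work

**Supermasks.** Zhou et al. (2019) and Ramanujan et al. (2020) found accurate sub-networks inside random networks, and the former highlighted the role of signs. Malach et al. (2020) and Pensia et al. (2020) proved that a large random network contains an approximation of any smaller one. Their constructions take the target's weights as input. Here the target is seen only through noisy labels.

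**Learning Deep Networks.** Moment methods recover non-degenerate networks with one hidden layer (Janzamin et al., 2015; Zhong et al., 2017). With two hidden ReLU layers, worst-case learning is hard under cryptographic assumptions, even for Gaussian inputs (Chen et al., 2022). Arora et al. (2014) learn deep generative networks with sparse random connections. Weights of deep networks can also be extracted from accurate answers to chosen queries (Rolnick and Körding, 2020; Carlini et al., 2020).

The closest result for dense random networks is that of Daniely et al. (2023). At constant depth, they achieve prediction error $\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$, or $d^{\mathrm{polylog}(1/\epsilon)}$ for some activations. They need no base model, but these bounds are not polynomial at the accuracy $\epsilon\approx1/d$ of a single connection. Dayi and Chen (2024) exploit a known base model to learn a rank-one update of a network with one hidden layer. Our target may differ from the base in a constant fraction of every layer.

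**Techniques.** Several ingredients are borrowed. Correlating labels with Hermite polynomials is standard in moment methods. Elementary symmetric polynomials are their classical discrete analogues (Rubin and Vitale, 1980). The correlation map $\kappa$ below is the dual activation of Daniely et al. (2016). Removing neurons to gain independence is the cavity method (Mézard et al., 1987). Sums of nearly orthogonal path statistics appear in community detection (Hopkins and Steurer, 2017), and back-propagation through signs appears in Liao et al. (2016). To our knowledge, the path formula and the resulting recovery theorem are new.

## 3 Our Method

The target network has an input layer $0$ and hidden layers $1,\dots,L$, each with an even number $d$ of neurons. A single output neuron $o$ forms layer $L+1$. We write $V_{ij}$ for the weight from neuron $j$ to neuron $i$ in the next layer. Inputs have $h_j=x_j$, and

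$$
z_i=\sum_jV_{ij}h_j,\qquad h_i=\phi(z_i),\qquad f(x)=z_o .
$$

Write $V_{ij}=s_{ij}b_{ij}$, with $s_{ij}\in\{\pm1\}$ and $b_{ij}\ge0$. In the hidden layers, $s_{ij}$ is the sign of the base weight $w_{ij}$, and $b_{ij}=c_i\,m^*_{ij}|w_{ij}|$, where $c_i>0$ normalises neuron $i$. The mask has $N=Ld^2$ bits.

The learner receives the hidden-layer signs and $n$ independent examples $(x,y)$. It receives neither the mask nor the head $(V_{oj})_j$.

### 3.1 Surrogate Gradient

The straight-through gradient for a mask bit is proportional to

$$
\ell'\cdot w_{ij}\cdot\frac{\partial f}{\partial h_i}\cdot\phi'(z_i)\cdot h_j .
$$

We keep this product form and replace its factors.

Split each of the layers $0,\dots,L$ uniformly at random into two equal halves. A *layout* declares one half of each layer to be *carriers* and the other half to be *probes*. We use four layouts: all even layers take their first or their second half as probes, and the odd layers make a separate such choice. Every hidden-layer connection joins two probes in exactly one layout.

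For a given layout, let $\tilde b_j=\sqrt{2/d}$ for carriers and $\tilde b_j=0$ for probes. The *reference pass* sets $u_j=x_j$ for inputs, and

$$
\zeta_i=\sum_js_{ij}\tilde b_ju_j,\qquad u_i=\phi(\zeta_i). \tag{2}
$$

Thus probes receive signals but send none.

Let $e_r$ be the elementary symmetric polynomial of degree $r$. For $Z\sim\mathcal N(0,1)$, put $\hat\phi_r=\mathbb E\,\phi^{(r)}(Z)$. With the integer $k$ from Assumption 2 below, define

$$
H_{r,i}=r!\,e_r\big((s_{ij}\tilde b_ju_j)_j\big),\qquad
\psi_i=\frac{H_{k,i}}{\hat\phi_{k+1}},\qquad
\chi_i=\frac{H_{k+1,i}}{\hat\phi_{k+1}} . \tag{3}
$$

For an input neuron, set $\chi_j=x_j$.

The backward pass uses only probes. Given estimates $\hat s_i$ of the head signs, set $\delta_i=\hat s_i$ in layer $L$. In earlier layers, set

$$
\delta_j=\sqrt{2/d}\sum_{\text{probes } i\text{ in the next layer}}s_{ij}\psi_i\delta_i .
$$

The score of a connection between probes $j$ and $i$, on one example, is

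$$
X_{ij}=d\cdot y\cdot s_{ij}\cdot\delta_i\cdot\psi_i\cdot\chi_j . \tag{4}
$$

### 3.2 Recovery Analysis

**Assumption 1 (weights).** The magnitudes $b_{ij}$ are fixed. All signs, including those of the head, are independent and uniform. For a constant $q\in(0,1]$, every non-input neuron $i$ satisfies

$$
\Big|\sum_jb_{ij}^2-1\Big|\le\frac{\log d}{\sqrt d},\qquad
\max_jb_{ij}\le\frac{\log d}{\sqrt d},\qquad
\sum_jb_{ij}\ge q\sqrt d .
$$

Every neuron $j$ in layers $1,\dots,L-1$ satisfies $\sum_ib_{ij}\ge q\sqrt d$. Every head weight satisfies $b_{oj}\ge q/\sqrt d$.

Random magnitudes that are independent of the signs are covered by conditioning. For example, Gaussian layers pruned to a constant density, either at random or by magnitude, meet the conditions with high probability after one common rescaling.

**Assumption 2 (data and activation).**

1. The coordinates of $x$ are independent, with mean $0$, variance $1$ and sub-Gaussian norm at most $K$. The input is independent of the weights.
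2. The label satisfies $|y|\le1$. Its conditional mean is $g(f(x))$, where $\lambda:=\mathbb E\,g'(Z)>0$.
3. The functions $\phi$ and $g$ are smooth, and each of their derivatives of positive order is bounded.
4. $\mathbb E\,\phi(Z)=0$ and $\mathbb E\,\phi(Z)^2=1$. For some integer $k\ge4L+2$, we have $\hat\phi_k=0\ne\hat\phi_{k+1}$.

Such a $k$ exists whenever $\phi$ is not a polynomial and is either odd or the sum of a linear and an even function. Indeed, its Hermite coefficients of one parity eventually vanish, while infinitely many of the other parity do not. This covers GELU, SiLU, softplus and tanh, once they are centred and scaled.

Logistic labels $y\in\{\pm1\}$ correspond to $g=\tanh$. Regression labels $f(x)+\xi$, with independent noise of any fixed law, are covered by using $y=\tanh(f(x)+\xi)$.

**Theorem 1.** *Under Assumptions 1 and 2, there are positive constants $c_0,C,d_0$, depending only on $L,q,K,\phi,g,k$, with the following property. Let*

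$$
d\ge d_0,\qquad d^{-0.49}\le\varepsilon\le1,\qquad n\ge \frac{C\,d^2\log d}{\varepsilon^2}.
$$

*Run Algorithm 1 with $\gamma=c_0\varepsilon/2$. With probability at least $1-d^{-10}$ over the signs, the split and the examples, its output satisfies*

$$
b_{ij}=0\ \Rightarrow\ \hat m_{ij}=0,\qquad\quad
b_{ij}\ge\varepsilon/\sqrt d\ \Rightarrow\ \hat m_{ij}=1
$$

*for all hidden-layer connections simultaneously. The algorithm uses $O(nd^2)$ arithmetic operations and evaluations of $\phi$.*

All proofs are in the Supplementary Material. The main idea is as follows. The feature $\psi_i$ is almost orthogonal to anything that does not depend on the incoming signs of neuron $i$. A product of features along a path therefore detects only the part of the label that involves every neuron on that path. The condition $\hat\phi_k=0$ then removes, to leading order, every interaction among these neurons except the one along the path's own connections.

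**Corollary 1.** *Let the base weights be independent and uniform on $\{\pm1/\sqrt d\}$, and rescale each neuron to unit norm after pruning. Fix any mask $m^*$ that keeps at least a fraction $q$ of every row and column. Let the head and the data be as in Assumptions 1 and 2. For large $d$, Algorithm 1 returns exactly $m^*$ from $O(N\log N)$ examples, with probability at least $1-d^{-10}$. For logistic labels and loss, this mask is a global minimiser of (1).*

Once the mask is known, fitting the head is a convex problem. If all neurons keep equally many connections, the rescaling is one global constant.

### 3.3 Mask Recovery Algorithm

Write $\mathrm{MoM}$ for the median of the empirical means over $B=\lceil104\log d\rceil$ disjoint batches of size $\lfloor n/B\rfloor$.

> **Algorithm 1: Mask Recovery**
>
> **Inputs:** base signs, $n$ examples, activation $\phi$, degree $k$, threshold $\gamma$.
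>
> 1. Draw the split and form the four layouts.
> 2. For each neuron $i$ in layer $L$, choose a layout in which it is a probe. Set $\hat s_i=\operatorname{sign}\mathrm{MoM}(\sqrt d\,y\chi_i)$.
> 3. For each hidden-layer connection, take the layout in which both its ends are probes. Set $\theta_{ij}=\mathrm{MoM}(X_{ij})$.
>
> **Output:** $\hat m=\mathbf 1[\theta>\gamma]$.

By Newton's identities, the features (3) can be computed from $k+1$ power sums per neuron. Each example therefore costs a constant number of matrix–vector products and outer products per layer.

## 4 Optimality and Sensitivity

### 4.1 Lower Bound

**Theorem 2.** *Let $q\le1/2$, let the labels be logistic, and fix $L$, $\phi$ and an input law as in Assumption 2. Let $0<\varepsilon\le1$ and let $d$ be large. Suppose that an estimator satisfies both implications in Theorem 1 with probability at least $1/2$, for every array of magnitudes allowed by Assumption 1. Then*

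$$
n\ge \frac{c\,d^2\log d}{\varepsilon^2},
$$

*where $c>0$ depends only on $L$ and $\phi$. This holds even if the estimator has unlimited running time and knows all base weights and the head.*

The dependence of Theorem 1 on $d$ and $\varepsilon$, including the logarithm, is therefore optimal.

### 4.2 Sensitivity to the Base Weights

Gao et al. (2021) test their masks by multiplying the base weights by random factors close to one. Algorithm 1 reads only signs, so its output is unchanged when the learner's copy of the weights is multiplied by any positive factors. The target's weights may also be rescaled, independently of the signs, as long as Assumption 1 still holds. These statements concern identifying the mask, not the accuracy of the perturbed network.

## 5 Conclusion

In a planted model with random signs, the optimal mask of a deep network can be recovered without convexity, in polynomial time, from an order-optimal number of noisy examples. One bit of information about each base weight is enough to do so.

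The constants deteriorate quickly with depth and sparsity, so the algorithm is not proposed as a practical replacement for mask training. The proof does not cover learned sign patterns, masks that depend on the signs, residual connections or attention. Replacing random signs by a condition that can be checked on a pre-trained model is the main open problem.

## References

- S. Arora, A. Bhaskara, R. Ge and T. Ma. 2014. Provable bounds for learning some deep representations. *ICML*.
- S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. 2005. Moment inequalities for functions of independent random variables. *Annals of Probability* 33.
- N. Carlini, M. Jagielski and I. Mironov. 2020. Cryptanalytic extraction of neural network models. *CRYPTO*.
- S. Chen, A. Gollakota, A. Klivans and R. Meka. 2022. Hardness of noise-free learning for two-hidden-layer neural networks. *NeurIPS*.
- A. Daniely, R. Frostig and Y. Singer. 2016. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*.
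- A. Daniely, N. Srebro and G. Vardi. 2023. Most neural networks are almost learnable. arXiv:2305.16508.
- A. K. Dayi and S. Chen. 2024. Gradient dynamics for low-rank fine-tuning beyond kernels. arXiv preprint.
- Y. Gao, N. Colombo and W. Wang. 2021. Adapting by pruning: A case study on BERT. arXiv:2105.03343.
- S. Hopkins and D. Steurer. 2017. Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*.
- M. Janzamin, H. Sedghi and A. Anandkumar. 2015. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv:1506.08473.
- Q. Liao, J. Leibo and T. Poggio. 2016. How important is weight symmetry in backpropagation? *AAAI*.
- J. Lu, Z. Yang, M. Lasby, T. Pote, Y. Ioannou and M. Ren. 2026. The surprising effectiveness of deleting weights in LLM post-training. arXiv:2611.10866.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. 2020. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*.
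- A. Mallya, D. Davis and S. Lazebnik. 2018. Piggyback: Adapting a single network to multiple tasks by learning to mask weights. *ECCV*.
- M. Mézard, G. Parisi and M. Virasoro. 1987. *Spin Glass Theory and Beyond*. World Scientific.
- R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. 2020. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*.
- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi and M. Rastegari. 2020. What's hidden in a randomly weighted neural network? *CVPR*.
- D. Rolnick and K. Körding. 2020. Reverse-engineering deep ReLU networks. *ICML*.
- H. Rubin and R. Vitale. 1980. Asymptotic distribution of symmetric statistics. *Annals of Statistics* 8.
- R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.
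- K. Zhong, Z. Song, P. Jain, P. Bartlett and I. Dhillon. 2017. Recovery guarantees for one-hidden-layer neural networks. *ICML*.
- H. Zhou, J. Lan, R. Liu and J. Yosinski. 2019. Deconstructing lottery tickets: Zeros, signs, and the supermask. *NeurIPS*.

# Supplementary Material

## A Notation and Tools

Throughout, $d$ is sufficiently large. Constants may depend on $L,q,K,\phi,g,k$.

**Balanced splits.** Assumption 1 bounds certain row and column sums below by $q\sqrt d$. Call the split *balanced* if each of these sums, restricted to either half, is at least $q\sqrt d/4$. By Hoeffding's inequality for sampling without replacement, each condition fails with probability at most $\exp(-q^2d/(4\log^2d))$. There are $O(d)$ conditions. We fix a balanced split and one layout.

**Correlations.** Let $(Z,Z_\rho)$ be standard Gaussians with correlation $\rho$, and let $\mathrm{He}_r$ be the monic Hermite polynomial of degree $r$. Gaussian integration by parts gives

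$$
\mathbb E\big[\phi^{(a)}(Z)\,\mathrm{He}_r(Z_\rho)\big]=\rho^r\hat\phi_{a+r}. \tag{5}
$$

The function

$$
\kappa(\rho)=\mathbb E\,\phi(Z)\phi(Z_\rho)=\sum_{r\ge1}\hat\phi_r^2\rho^r/r!
$$

is increasing on $(0,1]$, with values in $(0,1]$. Set $\kappa_j=\rho_j=1$ for inputs, and define recursively

$$
\rho_i=\sum_jb_{ij}\tilde b_j\kappa_j,\qquad \kappa_i=\kappa(\rho_i).
$$

By balance and Cauchy–Schwarz, the probes contribute at least $q^2/8$ to $\sum_jb_{ij}^2$. The carriers therefore contribute less than $1$, and so $\rho_i<1$ for non-input neurons. Balance also gives $\rho_i\ge(q/4)\min_j\kappa_j$. Hence every $\rho_i$ is at least a constant $\rho_*>0$.

**Moment notation.** For deterministic $\alpha>0$, write $X\prec\alpha$, or $X=O_\prec(\alpha)$, if

$$
\|X\|_p\le C_{p,\beta}\,d^{\beta}\alpha\qquad\text{for all }p\ge1\text{ and }\beta>0 .
$$

The norm is over signs and inputs. Constants are uniform over neurons, paths, admissible magnitudes and balanced splits.

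By the Hölder, Minkowski and Jensen inequalities, these bounds can be multiplied, added, integrated and passed through conditional expectations. They also survive a maximum over polynomially many variables. By Markov's inequality, $X\prec\alpha$ implies that $|X|\le d^\beta\alpha$ outside an event of probability $d^{-D}$, for any fixed $\beta,D>0$.

*Row $i$* means the incoming signs $(s_{ij})_j$. We write $\mathbb E_i$ for expectation over that row and $\mathbb E_x$ for expectation over the input.

**Standard inequalities.** For $p\ge2$ we use the following facts, often conditionally.

- **(I1)** Independent centred variables satisfy $\|\sum_jX_j\|_p\le C_p\|(\sum_jX_j^2)^{1/2}\|_p$ (Marcinkiewicz–Zygmund).
- **(I2)** A polynomial $T$ of degree $r$ in independent uniform signs satisfies $\|T\|_p\le(p-1)^{r/2}\|T\|_2$ (O'Donnell, 2014, Chapter 9).
- **(I3)** Let $T$ be a function of independent variables, and obtain $T^{(j)}$ by resampling the $j$-th variable. Then $\|T-\mathbb ET\|_p\le C_p\|(\sum_j(T-T^{(j)})^2)^{1/2}\|_p$ (Boucheron et al., 2005).
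- **(I4)** A $d\times d$ matrix with independent centred entries bounded by $\alpha$ has operator norm at most $C_p\alpha\sqrt d$ in $L^p$ (Vershynin, 2018, Theorem 4.4.5).

## B Three Lemmas

To *edit* a neuron, possibly an input, is to replace its output $h$ by $ah+\eta$. The neuron is *silenced* if $a=\eta=0$. Its pre-activation remains defined.

**Lemma 1 (derivatives).** *Edit a bounded number of neurons in the target network or in the reference network (2). Suppose that the parameters $(a,\eta)$ are $O_\prec(1)$ and independent of the signs. Then every partial derivative of fixed order $r\ge0$ of a pre-activation, with respect to these parameters, is $O_\prec(d^{-r/2})$. The same holds for $\phi$ or $g$ applied to a pre-activation.*

*Proof.* We use induction over layers, for all orders together. The last claim follows from the first by the chain rule. Indeed, for $r\ge1$, each term is a bounded factor times a product of derivatives whose orders sum to $r$. For $r=0$, use linear growth.

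Let $\partial$ have order $r$. In the preceding layer, an unedited neuron has $\partial h_j\prec d^{-r/2}$. An edited neuron has $\partial h_j\prec d^{-(r-1)/2}$, because at most one differentiation can act on its own parameters. Both bounds also hold for inputs.

Row $i$ is independent of these quantities, and $b_{ij}\prec d^{-1/2}$. Therefore

$$
\sum_jb_{ij}^2(\partial h_j)^2\prec d^{-r}+d^{-1}d^{-(r-1)} .
$$

Now (I1) gives $\partial z_i\prec d^{-r/2}$. The same argument applies with $\tilde b_j$ in place of $b_{ij}$. ∎

In Lemmas 2 and 3, a bounded number of probes may be silenced in the target network. A *test function* is a fixed smooth $G:\mathbb R^2\to\mathbb R$ whose derivatives of orders $0$ to $3$ grow at most polynomially. Put $\mu_i(G)=\mathbb E\,G(Z,Z_{\rho_i})$. We also use (2) to define $\zeta_o$.

**Lemma 2 (one input).** *For every non-input neuron $i$, test function $G$ and fixed $r$,*

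$$
\mathbb E_i\,G(z_i,\zeta_i)=\mu_i(G)+O_\prec(d^{-1/2}), \tag{6}
$$

$$
H_{r,i}=\mathrm{He}_r(\zeta_i)+O_\prec(d^{-1/2}). \tag{7}
$$

*Proof.* We prove (6) together with the following claim about each layer. For deterministic coefficients $\omega_j\prec1/d$,

$$
\sum_j\omega_j(h_j^2-1),\quad\sum_j\omega_j(u_j^2-1),\quad\sum_j\omega_j(h_ju_j-\kappa_j)\quad\text{are all }O_\prec(d^{-1/2}). \tag{8}
$$

Silenced neurons change these sums by only $O_\prec(1/d)$. For the input layer, (8) follows from (I1).

Assume (8) for the layer preceding $i$, and condition on $x$ and all earlier layers. Then

$$
(z_i,\zeta_i)=\sum_js_{ij}v_j,\qquad v_j=(b_{ij}h_j,\ \tilde b_ju_j),\qquad\|v_j\|\prec d^{-1/2}.
$$

By (8), the conditional covariance $\Sigma$ differs from the covariance $\Sigma'$ of $(Z,Z_{\rho_i})$ by $O_\prec(d^{-1/2})$.

Replace the signs by standard Gaussians, one at a time. The first two moments agree, so Taylor's theorem bounds the total change in the expectation of $G$ by

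$$
C\sum_j\|v_j\|^3\Big(1+\sum_{j'}\|v_{j'}\|^2\Big)^C\prec d^{-1/2}.
$$

Next, interpolate between the two Gaussian covariances. This changes the expectation by at most

$$
C\|\Sigma-\Sigma'\|\,(1+\|\Sigma\|)^C\prec d^{-1/2},
$$

which proves (6).

Apply (6) to $\phi(z)^2$, $\phi(\zeta)^2$ and $\phi(z)\phi(\zeta)$, whose Gaussian means are $1$, $1$ and $\kappa_i$. The rows of a layer are conditionally independent, so (I1) gives (8) for the layer containing $i$. This completes the induction.

For (7), let $S_a$ be the $a$-th power sum of the arguments of $e_r$. As formal power series,

$$
\sum_re_rX^r=\exp\Big(\sum_{a\ge1}(-1)^{a-1}S_aX^a/a\Big). \tag{9}
$$

Thus $r!\,e_r$ is a fixed polynomial in $S_1,\dots,S_r$. At $(\zeta,1,0,\dots,0)$ it equals $\mathrm{He}_r(\zeta)$. In our case $S_1=\zeta_i\prec1$, and $S_2=1+O_\prec(d^{-1/2})$ by (8). For $a\ge3$, we have $S_a\prec d^{1-a/2}\le d^{-1/2}$. This proves (7). ∎

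**Lemma 3 (averaging over inputs).** *Let $i$ be a non-input neuron. Let $A\prec1$ be a function of $x$ and of the signs outside row $i$. For every test function $G$ and fixed $r$,*

$$
\mathbb E_x\big[A\,G(z_i,\zeta_i)\big]=\mu_i(G)\,\mathbb E_xA+O_\prec(d^{-1/2}), \tag{10}
$$

$$
\mathbb E_x\big[A\,H_{r,i}\big]\prec d^{-r/4}. \tag{11}
$$

*Proof.* For the activation vector $h$ of a layer, define

$$
\Gamma_p(h)=\sup_{\|v\|=1}\big(\mathbb E_x|\langle v,h\rangle|^p\big)^{1/p}.
$$

We prove (10) by induction over layers, together with the bounds $\Gamma_p(h),\Gamma_p(u)\prec1$ for every fixed $p\ge2$.

*Step 1: centred activations.* Let $x'$ be an independent input, and obtain $x^{(j)}$ by replacing $x_j$ with $x'_j$. Let $Q$ be the matrix with columns $h(x^{(j)})-h(x)$. Taylor's theorem gives

$$
Q=J\operatorname{diag}(x'-x)+R,
$$

where $J$ is the Jacobian of $h$ at $x$.

The matrix $J$ is a product of weight matrices and bounded diagonal matrices, so $\|J\|\prec1$ by (I4). Apply Lemma 1, with input $j$ edited, to the integral form of the remainder. Every entry of $R$ is then $O_\prec(1/d)$, so $\|R\|_F\prec1$. Hence $\|Q\|\prec1$.

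Applying (I3) in $x$, with the weights fixed, gives

$$
\Gamma_p(h-\mathbb E_xh)\le C_p\big(\mathbb E_{x,x'}\|Q\|^p\big)^{1/p}\prec1 .
$$

The same holds for $u$. Since the inputs are centred, this starts the induction.

*Step 2: proof of (10).* Assume the bounds on $\Gamma_p$ for the layer preceding $i$. Put $T=\mathbb E_x[AG(z_i,\zeta_i)]$. By (6),

$$
\mathbb E_iT=\mu_i(G)\,\mathbb E_xA+O_\prec(d^{-1/2}).
$$

Flipping $s_{ij}$ changes $T$ by

$$
-2s_{ij}\Big(b_{ij}\,\mathbb E_x[A\,(\partial_1G)\,h_j]+\tilde b_j\,\mathbb E_x[A\,(\partial_2G)\,u_j]\Big)+O_\prec(1/d).
$$

For any function $U$ of $x$, duality and Cauchy–Schwarz give

$$
\sum_j\big(\mathbb E_x[Uh_j]\big)^2\le\Gamma_2(h)^2\,\mathbb E_xU^2,
$$

and likewise for $u$. Since $\max_jb_{ij}$ and $\max_j\tilde b_j$ are $O_\prec(d^{-1/2})$, the squared changes sum to $O_\prec(1/d)$. Applying (I3) to row $i$ proves (10).

Now take $A=1$, with $G=\phi(z)$ or $G=\phi(\zeta)$. As $\phi$ is centred, we obtain $\mathbb E_xh_i,\ \mathbb E_xu_i\prec d^{-1/2}$. The mean vectors of this layer therefore have norm $O_\prec(1)$. Together with Step 1, this completes the induction.

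*Step 3: proof of (11).* The variable $T=\mathbb E_x[AH_{r,i}]$ is a homogeneous multilinear polynomial of degree $r$ in row $i$. Orthogonality of its monomials gives

$$
\mathbb E_iT^2=(r!)^2\,\mathbb E_{x,x'}\Big[A(x)A(x')\,e_r\big((\tilde b_j^2u_j(x)u_j(x'))_j\big)\Big].
$$

Consider the power sums $S_a$ of these arguments. The vector $(\tilde b_j^2u_j(x'))_j$ has norm $O_\prec(d^{-1/2})$ and does not depend on $x$. The bound on $\Gamma_p(u)$ therefore gives $S_1\prec d^{-1/2}$. For $a\ge2$, we have $S_a\prec d^{1-a}\le d^{-a/2}$.

By (9), each monomial of $e_r$ is a product of power sums whose indices add up to $r$. Hence $\mathbb E_iT^2\prec d^{-r/2}$, and (I2) gives (11). ∎

## C The Path Formula

A *path* $\pi=(i_1,\dots,i_t)$ is a sequence of probes in consecutive layers that ends in layer $L$. Thus $1\le t\le L+1$. Put $i_{t+1}=o$, and define

$$
\Psi_\pi=\chi_{i_1}\prod_{\nu=2}^t\psi_{i_\nu},\qquad
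V_\pi=\prod_{\nu=1}^tV_{i_{\nu+1}i_\nu},\qquad
\rho_\pi=\rho_{i_1}^{k+1}\prod_{\nu=2}^t\rho_{i_\nu}^k .
$$

**Proposition 1.** *Every path with $t$ neurons satisfies*

$$
\mathbb E_x\big[g(f)\,\Psi_\pi\big]=\lambda\rho_\pi V_\pi+O_\prec\big(d^{-(t+1)/2}\big).
$$

*Proof.* Probes send nothing in the reference pass. Consequently, the row of a probe enters $\Psi_\pi$ only through that probe's own factor. Each factor is $O_\prec(1)$, by (7).

*Step 1: reduction to a mixed derivative.* In the target network, multiply the output of $i_\nu$ by $a_\nu\in[0,1]$. Let $F(a)$ be the resulting value of $g(f)$, and put

$$
\Phi(a)=\mathbb E_x[F(a)\Psi_\pi].
$$

We need to compute $\Phi(1,\dots,1)$.

Suppose that $a_\nu=0$. If $i_\nu$ is hidden, then $F(a)$ does not depend on its row, so (11) gives $\Phi(a)\prec d^{-k/4}$. If $i_\nu$ is an input, then the centred factor $x_{i_\nu}$ is independent of all the other factors, so $\Phi(a)=0$.

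Since $k\ge4L+2\ge2(t+1)$, every vertex of $[0,1]^t$ other than $(1,\dots,1)$ contributes only to the error term. Therefore

$$
\begin{aligned}
\Phi(1,\dots,1)+O_\prec\big(d^{-(t+1)/2}\big)
&=\sum_{a\in\{0,1\}^t}(-1)^{t-|a|}\Phi(a)\\
&=\int_{[0,1]^t}\partial_1\cdots\partial_t\Phi(a)\,da .
\end{aligned}
$$

By Lemma 1, derivatives of $\Phi$ of order $t+1$ are $O_\prec(d^{-(t+1)/2})$, uniformly in $a$. Thus

$$
\Phi(1,\dots,1)=\mathbb E_x\big[\partial_1\cdots\partial_tF(0)\,\Psi_\pi\big]+O_\prec\big(d^{-(t+1)/2}\big). \tag{12}
$$

*Step 2: expansion over trees.* Replace the output of each $i_\nu$, for $\nu\le t$, by a free variable $\eta_\nu$. In this network, put

$$
Y_\nu(\eta)=\phi(z_{i_\nu})\quad(\nu\le t),\qquad Y_{t+1}(\eta)=g(z_o).
$$

If $i_1$ is an input, put $Y_1=x_{i_1}$ instead. These functions have three properties:

- $Y_\nu$ depends on $\eta$ only through $\eta_1,\dots,\eta_{\nu-1}$.
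- Among them, only $Y_\nu$ depends on row $i_\nu$.
- By Lemma 1, $\partial^IY_\nu(0)\prec d^{-|I|/2}$, where $\partial^I$ differentiates once in each variable indexed by $I$.

We recover $F(a)=Y_{t+1}(\eta)$ by substituting $\eta_\nu=a_\nu Y_\nu(\eta)$. To find the coefficient of $a_1\cdots a_t$, work modulo $a_1^2,\dots,a_t^2$. Then every $\eta_\nu^2$ vanishes, and Taylor's formula becomes

$$
Y_\nu(\eta)=\sum_{I\subseteq\{1,\dots,\nu-1\}}\partial^IY_\nu(0)\prod_{\iota\in I}\eta_\iota .
$$

Substitute repeatedly, starting from $Y_{t+1}$. A term contributes to $a_1\cdots a_t$ exactly when each index is selected once, by a larger index. Hence

$$
\partial_1\cdots\partial_tF(0)=\sum_\tau\ \prod_{\nu=1}^{t+1}\partial^{\tau^{-1}(\nu)}Y_\nu(0), \tag{13}
$$

where $\tau$ ranges over the maps $\{1,\dots,t\}\to\{2,\dots,t+1\}$ with $\tau(\nu)>\nu$. There are $t!$ terms, each $O_\prec(d^{-t/2})$.

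At $\eta=0$, all path neurons are silenced. For the rest of the proof, $z$ refers to this silenced network.

*Step 3: terms other than the chain.* Suppose that some $\nu\in\{2,\dots,t\}$ has no preimage under $\tau$. The corresponding term of (13), multiplied by $\Psi_\pi$, has the form

$$
d^{-t/2}A\,\phi(z_{i_\nu})\,\psi_{i_\nu},
$$

where $A\prec1$ does not depend on row $i_\nu$.

Use (7), and then apply (10) with $G(z,\zeta)=\phi(z)\mathrm{He}_k(\zeta)/\hat\phi_{k+1}$. By (5),

$$
\mu_{i_\nu}(G)=\rho_{i_\nu}^k\hat\phi_k/\hat\phi_{k+1}=0 .
$$

This term therefore contributes $O_\prec(d^{-(t+1)/2})$ to (12).

*Step 4: the chain.* Otherwise, every $\nu\in\{2,\dots,t\}$ has a preimage. This forces $\tau(1)=2$, then $\tau(2)=3$, and so on.

Consecutive path neurons lie in consecutive layers, so $\partial z_{i_{\nu+1}}/\partial\eta_\nu=V_{i_{\nu+1}i_\nu}$. The remaining contribution to (12) is thus

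$$
V_\pi\ \mathbb E_x\Big[\,Y_1\chi_{i_1}\cdot\prod_{\nu=2}^t\phi'(z_{i_\nu})\psi_{i_\nu}\cdot g'(z_o)\Big].
$$

The row of each path neuron, and the row of $o$, appears in only one of these grouped factors. We can therefore remove the factors one at a time, using (7) and (10). By (5), their Gaussian means are $\rho_{i_1}^{k+1}$, $\rho_{i_\nu}^k$ and $\lambda$, respectively. If $i_1$ is an input, the first factor is $x_{i_1}^2$, which has mean $1$ and is independent of the rest.

The expectation equals $\lambda\rho_\pi+O_\prec(d^{-1/2})$. Since $V_\pi\prec d^{-t/2}$, the proposition follows. ∎

## D Proofs of Theorem 1 and Corollary 1

We first analyse the scores (4) with the true head signs in place of $\hat s$.

Fix a connection from a probe $j$ in layer $l-1$ to a probe $i$ in layer $l$. Put $t=L-l+2$, and let $\mathcal P$ be the set of paths beginning with $(j,i)$. Then $|\mathcal P|=(d/2)^{t-2}$. Unrolling the backward pass gives

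$$
X_{ij}=d\,y\,|\mathcal P|^{-1/2}\sum_{\pi\in\mathcal P}s_\pi\Psi_\pi, \tag{14}
$$

where $s_\pi$ is the product of the signs along $\pi$, including the head sign. In particular, $s_\pi V_\pi=|V_\pi|$.

**Means.** By Proposition 1,

$$
\mathbb E_{x,y}X_{ij}=\lambda d\,|\mathcal P|^{-1/2}\sum_{\pi\in\mathcal P}\rho_\pi|V_\pi|+O_\prec(d^{-1/2}), \tag{15}
$$

because $d\,|\mathcal P|^{1/2}d^{-(t+1)/2}\le d^{-1/2}$.

The main term of (15) is zero if $b_{ij}=0$. In general, balance of the column sums and the bound on the head give

$$
\sum_{\pi\in\mathcal P}|V_\pi|\ge b_{ij}\Big(\frac{q\sqrt d}{4}\Big)^{t-2}\frac q{\sqrt d}.
$$

The main term is therefore at least $c_0\sqrt d\,b_{ij}$, where

$$
c_0=\lambda\,\rho_*^{(k+1)(L+1)}(q/4)^L .
$$

For a probe $i$ in layer $L$, Proposition 1 with $t=1$ gives

$$
\mathbb E_{x,y}\big[\sqrt d\,y\chi_i\big]=\lambda\rho_i^{k+1}\sqrt d\,V_{oi}+O_\prec(d^{-1/2}). \tag{16}
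$$

Here the main term has sign $s_{oi}$ and magnitude at least $c_0$.

**Second moments.** Apply (7) and (10) to one factor at a time, using $\mathbb E\,\mathrm{He}_r(Z)^2=r!$. An input factor again contributes exactly $1$. For every path, this gives

$$
\mathbb E_x\Psi_\pi^2\le C+O_\prec(d^{-1/2}). \tag{17}
$$

If $\pi,\pi'\in\mathcal P$ are distinct, some hidden probe lies on $\pi$ but not on $\pi'$. Applying (11) to that probe gives

$$
\mathbb E_x[\Psi_\pi\Psi_{\pi'}]\prec d^{-k/4}. \tag{18}
$$

Across the four layouts, there are polynomially many estimates of the forms (15)–(18). With probability at least $1-d^{-11}$ over the signs, all of them hold with each $O_\prec(\alpha)$ bounded by $d^{0.005}\alpha$. Fix such signs.

The errors in (15) and (16) are then at most $d^{-0.495}\le c_0\varepsilon/8$. Since $|y|\le1$ and $|\mathcal P|\le d^{L-1}$, equations (14), (17) and (18) give

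$$
\mathbb E_{x,y}X_{ij}^2\le d^2\big(C+1+d^{L-1}d^{0.005-k/4}\big)\le C_1d^2 .
$$

The head statistics have second moment at most $C_1d$.

**Sampling.** By Chebyshev's inequality, each batch mean is within

$$
2\sqrt{C_1d^2/\lfloor n/B\rfloor}
$$

of its expectation with probability at least $3/4$. If the constant in the sample bound is large enough, this distance is at most $c_0\varepsilon/8$. By Hoeffding's inequality, the median misses that interval with probability at most $e^{-B/8}\le d^{-13}$.

Take a union bound over the $Ld^2+d$ statistics. On the resulting event, each estimate is within $c_0\varepsilon/4$ of its main term. By (16), every head sign is then estimated correctly. The scores computed by Algorithm 1 therefore coincide with those analysed above, so reusing the examples causes no difficulty.

A pruned connection now has $\theta_{ij}\le c_0\varepsilon/4<\gamma$. A connection with $b_{ij}\ge\varepsilon/\sqrt d$ has $\theta_{ij}\ge3c_0\varepsilon/4>\gamma$.

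The failure probabilities for the split, the signs and the examples sum to at most $d^{-10}$. The operation count was given in §3.3. This proves Theorem 1. ∎

**Proof of Corollary 1.** A neuron that keeps $d_i\in[qd,d]$ connections has surviving magnitudes $1/\sqrt{d_i}$. These lie between $1/\sqrt d$ and $1/\sqrt{qd}$. Assumption 1 therefore holds for large $d$, and Theorem 1 with $\varepsilon=1$ gives $\hat m=m^*$.

For logistic labels, $f(x)$ minimises the conditional expectation of the loss $\log(1+e^{-2yv})$ over all $v\in\mathbb R$. Hence $m^*$, with the true head, minimises (1). ∎

## E Proof of Theorem 2

Give every base and head weight magnitude $1/\sqrt d$, except for the $d$ diagonal entries of the first layer, which have magnitude $\varepsilon/\sqrt d$. Let $f_0$ be this network. Obtain $f_j$ by pruning the $j$-th diagonal entry, with no rescaling.

For large $d$, each $f_j$ satisfies Assumption 1. An estimator with the stated guarantee must identify $j$ with probability at least $1/2$.

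Put $\Lambda=\sup|\phi'|$. The first-layer pre-activations of $f_j$ and $f_0$ have expected squared distance $\varepsilon^2/d$. Each activation multiplies this quantity by at most $\Lambda^2$. By independence of the signs, each later hidden-layer matrix preserves it, and the head divides it by $d$. Hence

$$
\mathbb E\,(f_j(x)-f_0(x))^2\le\Lambda^{2L}\varepsilon^2/d^2 .
$$

Since $(\log\cosh)''\le1$, the Kullback–Leibler divergence between two $\pm1$ labels with means $\tanh v$ and $\tanh v'$ is at most $(v-v')^2/2$. Let $P_j$ be the joint law of all signs and the $n$ examples under $f_j$. Then

$$
\mathrm{KL}(P_j\,\|\,P_0)\le\frac{n\Lambda^{2L}\varepsilon^2}{2d^2}.
$$

For a uniformly random $j\in\{1,\dots,d\}$, the same quantity bounds the mutual information between $j$ and the observations. Fano's inequality gives

$$
\frac12\le\frac{n\Lambda^{2L}\varepsilon^2/(2d^2)+\log2}{\log d}.
$$

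For $d\ge16$, it follows that

$$
n\ge\frac{d^2\log d}{2\Lambda^{2L}\varepsilon^2}.
$$

This proves Theorem 2. ∎
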